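# Quadratic Statistics Are Nearly Efficient for Estimating the Contraction Level from Many Independent Motor Units

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective: Muscle contraction levels are usually tracked through the power of the EMG signal, a choice justified by a Gaussian model. The signal is in fact a sum of pulse trains. We ask how much any other processor, including waveform matching and decomposition, can gain. Methods: We consider $N$ independent, comparably strong pools of motor units in Gaussian noise, with mixing discharge patterns and smoothly distributed pulse amplitudes. We compare the Fisher information of the whole record with the information extracted by its best quadratic statistic. Results: Once $N$ exceeds a constant times the logarithm of the SNR, quadratic statistics miss only an $O(N^{-2})$ fraction of the information in the separate trains. This order is optimal, and the bound is uniform in the record length and the number of channels. Now let $\Lambda$ be the logarithm of the smaller of the SNR and the record length. For white noise and a regular dependence of the power on the contraction, the best quadratic statistic has efficiency $1-O(1/N)$ when $N\ge C\Lambda$. When $N\le c\Lambda$, an explicit example gains a factor of order $N$ over it. Conclusion: In this setting, the threshold for the efficiency of power has order $\Lambda$. Significance: The results give conditions under which Gaussian processing of a non-Gaussian EMG signal is locally near optimal among all processors.**

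## I. INTRODUCTION

Prosthesis control, rehabilitation and biomechanics all rely on estimating how strongly a muscle is contracted from its electromyogram (EMG). The recorded signal is the sum of the action potential trains of many motor units, together with noise and interference.

The literature offers two approaches. The first uses the individual waveforms, through matched filtering [2] or through decomposition into motor unit trains [3]. One motivation for it is that overlapping potentials cancel, so that the signal amplitude may misrepresent the neural drive [4], [5]. The second treats the signal as Gaussian and estimates its power. Hogan and Mann derived the optimal processor under this model [6], and Clancy and Hogan compared Gaussian and Laplacian models [7].

Gokcesu, Gokcesu, Ertan and Ergeneci [1] follow the second approach. They track a switching Gaussian variance with nearly the log-loss of oracles that know the contraction times or levels. However, those oracles are themselves Gaussian, so the guarantee leaves open what is lost by using power in the first place.

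The central limit theorem does not settle this question. For a fixed number of units, a long record can be far from Gaussian in total variation. Moreover, rare instants at which the pulses separate can be very informative, as we show in Section V.

The closest result we know is due to Duval and Hoffmann [8]. For a compound Poisson process with jumps $\pm1$, they show that the quadratic variation is efficient at very fine and, under a growth condition, very coarse sampling, but can be inefficient in between. Their observations are independent scalars, with no overlapping waveforms. A second line of work studies conditional expectations between a sum and its summands [9]–[11]. It gives central limit theorems in location Fisher information, and there are multivariate versions under a Poincaré inequality [12], [13]. These results concern the error of a linear approximation to the score. We need the next order, for arbitrary changes of the firing law. We also need it for pulse trains, whose laws are singular and in general satisfy no Poincaré inequality.

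To this end, we study $N$ independent pools of units under three assumptions: the discharge patterns are mixing, the pulse amplitudes vary smoothly, and the pools are comparably strong. Let $J$ be the Fisher information of the record, $J_2$ the information extracted by its best quadratic statistic, and $J_*$ the information in the separate trains. With $M$ denoting the peak SNR, our main theorem is

$$J\le J_2+\frac{C}{N^2}J_*\qquad\text{whenever}\quad N\ge C_0\log(2M).$$

Typically $J_*$ is of order $NJ_2$, so the relative loss is $O(1/N)$. We also show that the true score is close to the Gaussian score, treat noiseless records, and prove that neither the exponent $2$ nor the logarithmic threshold can be improved. To our knowledge, this is the first efficiency guarantee for EMG power against all processors in a motor unit model.

Section II gives the model. Section III analyzes a single pool, and Section IV proves the main theorems. Section V compares power with stronger oracles and proves sharpness. Section VI concludes.

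## II. PRELIMINARIES

### A. EMG Signal Modeling as a Sum of Pulse Trains

We stack all samples of all channels into

$$X=\sum_{i=1}^N H_is_i+V\in\mathbb R^n,\qquad V\sim\mathcal N(0,\Sigma_V).\tag{1}$$

The index $i$ runs over pools, each of which is one motor unit or a group of units. A column $h_{ik}$ of $H_i$ is the waveform of one possible discharge, that is, of one unit at one time. We write $s_{ik}=a_{ik}b_{ik}$, where $b_{ik}\in\{0,1\}$ indicates the discharge and $a_{ik}$ is its amplitude. The patterns $b_1,\dots,b_N$, the amplitudes and the noise are mutually independent.

We assume that $\Sigma_0\triangleq\Sigma_V+\sum_iH_iH_i^\top$ is invertible, and that the following hold throughout.

**(A1) Mixing discharges.** We have $\mathbb P(b_{ik}=1)\ge p_0>0$. The coordinates of each $b_i$ split into blocks $1,\dots,m$ of size at most $L$, and block $j$ is a function of $(\omega_{j-1},\omega_j)$. Here $\omega_0,\dots,\omega_m$ is a Markov chain. Its transition density $\tau_j(\omega_{j-1},\omega_j)$, relative to the law $\pi_j$ of $\omega_j$, lies in $[0.9,1.1]$.

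**(A2) Smooth amplitudes.** The $a_{ik}$ are i.i.d. with a density $\psi$ that is supported in $[0,1]$, is absolutely continuous on $\mathbb R$, and has $I_a\triangleq\int\psi'^2/\psi<\infty$.

**(A3) Comparable pools.** For some $\kappa\ge1$ and all $i$,

$$\frac{1}{\kappa N}\Sigma_0\preceq H_iH_i^\top+\frac1N\Sigma_V\preceq\frac{\kappa}{N}\Sigma_0.\tag{2}$$

Let $M\in[1,\infty]$ and $\delta$ be the smallest numbers such that

$$\Sigma_0\preceq M\Sigma_V,\qquad H_iH_i^\top\preceq\delta\Sigma_0\quad\text{for all }i.\tag{3}$$

Thus $M$ is the peak ratio of total power to noise power, which we call the SNR. The number $\delta\le\min\{1,\kappa/N\}$ is the largest share of nominal power that one pool can have at the output of a linear filter. Adding Gaussian interference, such as power line tones of any strength, does not increase $M$, $\delta$ or $\kappa$.

*Remark 1.* Assumption (A1) allows refractory periods, nearly regular firing and time-varying rates. Suppose a unit is driven by a finite-state chain, such as the time since its last discharge, whose $d$-step transition probabilities are all at least $\alpha>0$. Sample the chain every $L$ steps, with $L$ a multiple of $d$ satisfying $(1-\alpha)^{L/d}\le\alpha/10$. Attach to each sampled state an independent seed that generates the preceding stretch of the path. This gives (A1). The chains of independent units can be concatenated.

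We will use the matrix Chernoff bound [14]. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If its mean is $\succeq\nu I$, the sum is $\succeq\nu I/2$ except with probability $ne^{-\nu/(8R)}$. If its mean is $\preceq\nu I$, the sum is $\preceq2\nu I$ except with probability $ne^{-\nu/(3R)}$.

*Remark 2.* Comparable pools exist whenever no linear filter isolates a unit. Suppose every single unit satisfies the second inequality of (3) with $\delta_0$ in place of $\delta$. Assign the units to $N$ pools uniformly at random. The Chernoff bound and a union bound show that some assignment satisfies (A3) with $\kappa=2$, provided $8N\delta_0\log(2nN)<1$.

### B. Performance Analysis and the Notion of Information

The contraction level $\theta$ changes the laws of the trains $s_i$, which remain independent. It does not change $H_i$ or $\Sigma_V$. We fix an operating point at which (A1)–(A3) hold and at which the law of $s_i$ is differentiable in quadratic mean, with score $u_i(s_i)$. The scores are arbitrary centered, square integrable functions.

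Put $u=\sum_iu_i$. The score of the record is $S=\mathbb E[u\mid X]$. A statistic $f(X)$ has sensitivity $\mathbb E[fu]$ and extracts the information $(\mathbb E[fu])^2/\operatorname{Var}f$. We define

$$J_*\triangleq\mathbb Eu^2,\qquad J\triangleq\mathbb ES^2,\qquad J_2\triangleq\mathbb E(\Pi S)^2,\tag{4}$$

where $\Pi$ is the orthogonal projection onto the polynomials in $X$ of degree at most two. Then $J$ is the most that any statistic extracts, and $J_2$ is the most that a quadratic statistic extracts. A quadratic statistic is an affine term plus a weighted sum of squared filter outputs. The best one may depend on the operating point.

Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. Their derivatives are $\dot\mu=\mathbb E[Xu]$ and $\dot\Sigma=\mathbb E[(X-\mu)(X-\mu)^\top u]$. The negative derivative of the Gaussian log-loss, and the Gaussian information, are

$$S_G=\dot\mu^\top\Sigma^{-1}(X-\mu)+\tfrac12(X-\mu)^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}(X-\mu)-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma),$$

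$$J_G=\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big).\tag{5}$$

### C. Notations and Conventions

The positive constants $c,C,C_0,K$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $L,p_0,I_a,\kappa$. The values of $c$ and $C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. The variance of a vector is the sum of the variances of its coordinates, and $\partial_z=z\cdot\nabla$.

In Sections III and IV, we apply a fixed affine map so that $\mu=0$ and $\Sigma_0=I$. We split $V$ into i.i.d. parts $V_i\sim\mathcal N(0,\Sigma_V/N)$ and set

$$Y_i=H_i(s_i-\mathbb Es_i),\qquad X_i=Y_i+V_i,\qquad X_A=\sum_{i\in A}X_i.$$

The covariances of $X_i$ and $X_A$ are $\Sigma_i$ and $\Sigma_A$. We call $A$ *large* if $|A|\ge N/50$.

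A *test function* is a smooth function that, with all its derivatives, grows at most polynomially. When $M<\infty$, the density $p_A$ of $X_A$ is a Gaussian density convolved with a compactly supported law, which justifies the integrations by parts below. In particular, $\rho_A\triangleq-\nabla\log p_A(X_A)$ satisfies $\mathbb E\nabla f(X_A)=\mathbb E[f(X_A)\rho_A]$.

## III. ANALYZING A SINGLE POOL

In this section, we bound how strongly a statistic can depend on one pool. We first express variances through changes of a few pulses, in the manner of the Efron–Stein inequality [15]. We need a two-sided bound.

Fix a pool, and include the amplitudes of block $j$ in $\omega_j$. This does not change $\tau_j$. Append a constant state $\omega_{m+1}$. For $0\le j\le m$, let $\omega^j$ be $\omega$ with $\omega_j$ replaced by an independent $\omega_j'\sim\pi_j$. Define

$$\mathcal G_j=\sigma(\omega_0,\dots,\omega_{j+1},\omega_j'),\qquad D_j\phi=\mathbb E[\phi(\omega^j)-\phi(\omega)\mid\mathcal G_j].$$

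**Lemma 1.** *For every square integrable, vector valued $\phi$, we have*

$$\operatorname{Var}\phi\asymp\sum_j\mathbb E|D_j\phi|^2.\tag{6}$$

*Proof.* Let $e_j=\mathbb E[\phi\mid\omega_{\le j}]-\mathbb E[\phi\mid\omega_{<j}]$, so that $\operatorname{Var}\phi=\sum_j\|e_j\|_2^2$. The Markov property gives

$$D_j\phi=e_j(\omega^j)-e_j(\omega)+e_{j+1}(\omega^j)-e_{j+1}(\omega).$$

The law of $\omega^j$ has density at most $1.1/0.9^2$ relative to that of $\omega$. Hence $\sum_j\|D_j\phi\|_2^2\lesssim\operatorname{Var}\phi$.

For the converse, take the conditional expectation given $(\omega_{\le j},\omega'_j)$. The first two terms are unchanged and are orthogonal, so their difference has norm at least $\|e_j\|_2$. The fourth term vanishes. The third becomes

$$\int\big(\tau_{j+1}(\omega_j,y)-\tau_{j+1}(\omega_j',y)\big)\,e_{j+1}(\omega_{<j},\omega_j',y)\,\pi_{j+1}(dy),$$

whose norm is at most $(0.2/0.9)\|e_{j+1}\|_2$. Thus $\|e_j\|_2\le\|D_j\phi\|_2+\frac29\|e_{j+1}\|_2$. The triangle inequality in $\ell^2$ concludes the proof. □

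The jump $z_j=Y_i(\omega^j)-Y_i(\omega)$ is $\mathcal G_j$-measurable. It involves at most $2L$ coordinates of $s_i$, each changed by at most one, and each coordinate is involved in at most two jumps. Since $\|H_i\|^2\le\delta$, the Cauchy–Schwarz inequality gives $\sum_jz_jz_j^\top\preceq4L\delta I$. Therefore, pointwise, for any smooth $F$ and $l\ge1$,

$$|z_j|^2\le4L\delta,\qquad\sum_j|\partial_{z_j}^lF|^2\le(4L\delta)^l|\nabla^lF|^2.\tag{7}$$

Applying Lemma 1 to linear functions of $s_i$ gives $\operatorname{Cov}s_i\preceq CI$. Conditioning on $b_i$ gives $\operatorname{Cov}s_i\succeq p_0\operatorname{Var}(a)I\succeq(p_0/I_a)I$. Hence

$$\frac cNI\preceq\Sigma_i\preceq\frac CNI,\qquad\operatorname{Cov}Y_i\preceq C\delta I.\tag{8}$$

For symmetric $W$, Lemma 1, (7) and (8) also give

$$\operatorname{Var}(Y_i^\top WY_i)\lesssim\sum_j\mathbb E(2z_j^\top WY_i+z_j^\top Wz_j)^2\lesssim\delta^2|W|^2.\tag{9}$$

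So far, no condition on $N$ was needed. In Lemmas 2–5, we assume

$$N\ge C_0\log(2M),\tag{10}$$

where $C_0$ is sufficiently large. In particular, $N\ge50$.

We next show that the other pools smooth the signal even when the noise is exponentially weak. The iteration in the proof is adapted from the golfing scheme of Gross [16].

**Lemma 2.** *Every large set $A$ satisfies $\mathbb E\rho_A\rho_A^\top\preceq KI$.*

*Proof.* Let $\Gamma_i=H_i\operatorname{diag}(b_i)H_i^\top+\Sigma_V/N$ and $\Gamma_A=\sum_{i\in A}\Gamma_i$. Fix a unit vector $v$, put $w=\Gamma_A^{-1}v$, and define

$$\zeta=\sum_{i\in A}\Big(w\cdot V_i-\sum_kb_{ik}(h_{ik}\cdot w)\frac{\psi'}{\psi}(a_{ik})\Big).$$

Integrating by parts in the amplitudes and the noise, given all patterns $b$, yields

$$\mathbb E[\partial_vf(X_A)\mid b]=\mathbb E[f(X_A)\zeta\mid b],\qquad\mathbb E[\zeta^2\mid b]\lesssim v^\top\Gamma_A^{-1}v.\tag{11}$$

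Thus $v\cdot\rho_A=\mathbb E[\zeta\mid X_A]$, and it suffices to bound $\mathbb E\,v^\top\Gamma_A^{-1}v$.

The $\Gamma_i$ are independent, with $0\preceq\Gamma_i\preceq(\kappa/N)I$ and $\mathbb E\Gamma_i\succeq p_0(\kappa N)^{-1}I$. Let $q=(1-p_0/(2\kappa^2))^{1/2}$ and $R=\lfloor|A|/2\rfloor$. Choose disjoint sets $A_0,\dots,A_{R-1}\subset A$ with

$$|A_r|=\lceil(1-q)q^r|A|/2\rceil.$$

This is possible because the sizes sum to at most $|A|$. Set $\lambda_r=N/(\kappa|A_r|)\lesssim q^{-r}$ and

$$v_0=v,\qquad v_{r+1}=v_r-\lambda_r\Gamma_{A_r}v_r.$$

We have $0\preceq\lambda_r\Gamma_{A_r}\preceq I$, so $|v_{r+1}|^2\le v_r^\top(I-\lambda_r\Gamma_{A_r})v_r$. Independence then gives $\mathbb E|v_r|^2\le q^{2r}$. Since $\Gamma_{A_r}\preceq\Gamma_A$,

$$|\Gamma_A^{-1/2}(v_r-v_{r+1})|^2\le\lambda_r^2v_r^\top\Gamma_{A_r}v_r\le\lambda_r|v_r|^2.$$

Finally, $\Gamma_A\succeq I/(50M)$. Telescoping gives

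$$\|\Gamma_A^{-1/2}v\|_2\le C\sum_rq^{r/2}+\sqrt{50M}\,q^R,$$

and the last term is at most one by (10). □

Suppose $A$ contains disjoint large sets $A_1,\dots,A_l$. Then $\mathbb E\nabla^lf(x+X_A)=\mathbb E[f(x+X_A)\,\rho_{A_1}\otimes\cdots\otimes\rho_{A_l}]$. The factors are independent, so Lemma 2 implies

$$|\mathbb E\nabla^lf(x+X_A)|^2\le K^l\,\mathbb Ef(x+X_A)^2.\tag{12}$$

This controls infinitesimal shifts, whereas a pulse is a finite shift. The next lemma bridges the two. Write

$$R_zG(x)=G(x+z)-G(x)-\partial_zG(x)-\tfrac12\partial_z^2G(x).$$

**Lemma 3.** *Let $B$ be the union of two disjoint large sets. For every $z$ and every vector valued test function $G$,*

$$|\mathbb ER_zG(X_B)|^2\lesssim\mathbb E|\partial_z^3G(X_B)|^2+|z|^4\,\mathbb E|R_zG(X_B)|^2.\tag{13}$$

*Proof.* Write $B=B_1\cup B_2$ and $p=p_B$, and let primes denote $\partial_z$. Since $(p''/p)(X_B)=\mathbb E[(z\cdot\rho_{B_1})(z\cdot\rho_{B_2})\mid X_B]$, we have $\int p''^2/p\le K^2|z|^4$.

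Integration by parts gives $\int p'^4/p^3=\frac32\int p'^2p''/p^2$. By the Cauchy–Schwarz inequality, we obtain an estimate of the type studied by Lions and Villani [17]:

$$\int\frac{p'^4}{p^3}\le\frac94\int\frac{p''^2}{p}\lesssim|z|^4.$$

Call $x$ *good* if $p(x+rz)\ge p(x)/16$ for all $r\in[0,1]$. If $x$ is not good, then $p^{1/4}$ loses half its value along the segment, so

$$p(x)\le16\int_0^1|(p^{1/4})'(x+rz)|^4\,dr.$$

Integrating over such $x$ shows that $\mathbb P(X_B\text{ is not good})\lesssim|z|^4$. By Cauchy–Schwarz, this event contributes at most the second term of (13).

On the good set, we use Taylor's bound $|R_zG(x)|^2\le\int_0^1|\partial_z^3G(x+rz)|^2dr$ together with $p(x)\le16p(x+rz)$. This gives the first term. □

**Lemma 4.** *Let $B$ be as in Lemma 3 and $i\notin B$. Let $F$ be a vector valued test function and $g(y)=\mathbb EF(y+X_B)$. Then*

$$\begin{aligned}\operatorname{Var}g(Y_i)\lesssim{}&\delta\,\mathbb E|\nabla g(Y_i)|^2+\delta^2\,\mathbb E|\nabla^2g(Y_i)|^2+\delta^3\sum_{l=1}^3\mathbb E|\nabla^lF(Y_i+X_B)|^2\\&+\delta^2\,\mathbb E\operatorname{Var}\big(F(Y_i+X_B)\mid X_B\big).\end{aligned}\tag{14}$$

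*Proof.* Let $G_j(x)=\mathbb E[F(x+Y_i)\mid\mathcal G_j]$. Since $z_j$ is $\mathcal G_j$-measurable,

$$D_j[F(x+Y_i)]=G_j(x+z_j)-G_j(x).\tag{15}$$

Writing $\mathbb E_B$ for the average over $X_B$ alone, we get

$$D_j[g(Y_i)]=\mathbb E\big[\partial_{z_j}g(Y_i)+\tfrac12\partial_{z_j}^2g(Y_i)\,\big|\,\mathcal G_j\big]+\mathbb E_BR_{z_j}G_j(X_B).$$

By Lemma 1, it suffices to bound the sum over $j$ of the squared norms. By Jensen's inequality and (7), the conditional expectation contributes the first two terms of (14). By Lemma 3 and (7), the remainder contributes at most a constant times

$$\delta^3\,\mathbb E|\nabla^3F(Y_i+X_B)|^2+\delta^2\sum_j\mathbb E|R_{z_j}G_j(X_B)|^2.$$

We now use (15), the other direction of Lemma 1, and (7). They bound the last sum by a constant times

$$\mathbb E\operatorname{Var}(F\mid X_B)+\delta\,\mathbb E|\nabla F|^2+\delta^2\,\mathbb E|\nabla^2F|^2,$$

where $F$ and its derivatives are evaluated at $Y_i+X_B$. This concludes the proof. □

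## IV. ANALYZING THE SUM OF THE POOLS

We now sum Lemma 4 over the pools, once for a statistic and once for its gradient. The idea of differentiating the projections onto the summands comes from Johnson and Barron [10]. Lemma 4 takes the place of their Poincaré inequality.

**Lemma 5.** *Let $|U|\ge N/3$, and let $f$ be a scalar test function with $\mathbb Ef(X_U)^2\le1$. Put*

$$\ell=\mathbb E\nabla f(X_U),\qquad Q=\mathbb E\nabla^2f(X_U),\qquad g_i(y)=\mathbb Ef(y+X_U-Y_i).$$

*Then $|\ell|$, $|Q|$ and $\|\nabla g_i(Y_i)\|_2$ are $O(1)$, and*

$$\sum_{i\in U}\operatorname{Var}\big(g_i(Y_i)-\ell\cdot Y_i\big)\lesssim\delta|Q|^2+\delta^2,\tag{16}$$

$$\big|\mathbb E[f(X_U)X_U]-\Sigma_U\ell\big|^2\lesssim\delta|Q|^2+\delta^2.\tag{17}$$

*Proof.* Split $U$ into eight large parts. Fix a part $P$, and let $B$ be the union of two others. Let $\Phi_l$ be the conditional expectation of $\nabla^lf(X_U)$ given all variables of the pools in $P\cup B$. Applying (12) to the remaining parts gives $\mathbb E|\Phi_l|^2\lesssim1$ for $0\le l\le4$.

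For $i\in P$, let $F_i(x)=\mathbb Ef(x+X_U-X_B-Y_i)$. Then

$$\nabla^lF_i(Y_i+X_B)=\mathbb E[\Phi_l\mid Y_i,X_B],\qquad\nabla^lg_i(Y_i)=\mathbb E[\Phi_l\mid Y_i].$$

Both have bounded $L^2$ norm. Centered functions of different $Y_i$ are orthogonal, also given $X_B$. Hence Bessel's inequality gives

$$\sum_{i\in P}\operatorname{Var}\nabla^lg_i(Y_i)\lesssim1,\qquad\sum_{i\in P}\mathbb E\operatorname{Var}\big(\nabla^lF_i(Y_i+X_B)\mid X_B\big)\lesssim1.$$

In particular, the quantities

$$w_l=\sum_{i\in U}\operatorname{Var}\nabla^lg_i(Y_i),\qquad\alpha_l=|\mathbb E\nabla^lf(X_U)|^2$$

are $O(1)$ for $l\le4$. This proves the first assertion.

Subtracting $\ell\cdot x$ from $f$ leaves $Q$ unchanged and keeps the norm of $f$ bounded. Thus, for (16), we may assume $\ell=0$. Apply Lemma 4 to $F=\nabla^lF_i$ for $l\in\{0,1\}$, and sum over all eight parts. Since $N\delta\le\kappa$,

$$w_l\lesssim\delta(w_{l+1}+N\alpha_{l+1})+\delta^2(w_{l+2}+N\alpha_{l+2})+\delta^2.$$

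For $l=1$, this gives $w_1\lesssim|Q|^2+\delta$. For $l=0$, since $\alpha_1=0$, it gives $w_0\lesssim\delta w_1+\delta|Q|^2+\delta^2$. Together, these prove (16).

Finally, Gaussian integration by parts in the noise gives

$$\mathbb E[f(X_U)X_U]-\Sigma_U\ell=\sum_{i\in U}\mathbb E\big[(g_i(Y_i)-\ell\cdot Y_i)Y_i\big].$$

Testing against a unit vector and using Cauchy–Schwarz, (8) and (16), we obtain (17). □

It remains to show that $Q$ and $\ell$ are small when $f$ is orthogonal to the quadratics. This yields our main result.

**Theorem 1.** *Assume (A1)–(A3) and $N\ge C_0\log(2M)$. Every square integrable $f(X)$ with $\Pi f=0$ satisfies*

$$\sum_{i=1}^N\operatorname{Var}\mathbb E[f(X)\mid s_i]\le C\delta^2\,\mathbb Ef(X)^2.\tag{18}$$

*Consequently, for all scores $u_1,\dots,u_N$,*

$$0\le J-J_2\le C\delta^2J_*\le\frac{C\kappa^2}{N^2}J_*.\tag{19}$$

*Proof.* Test functions are dense, and $f-\Pi f$ is a test function whenever $f$ is. Hence we may assume that $f$ is a test function with $\|f\|_2=1$. Define $\ell,Q,g_i$ as in Lemma 5 for the set of all pools. We will expand the identity $\mathbb E[fXX^\top]=0$ into its off-diagonal and diagonal terms.

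*Off-diagonal terms.* For $|U|\ge N/3$, let $r_U=X_U-\Sigma_U\rho_U$. By (17), $|\mathbb E[h(X_U)r_U]|^2\lesssim\delta\,\mathbb Eh(X_U)^2$ for every test function $h$. Therefore

$$\mathbb Er_Ur_U^\top\preceq C\delta I.\tag{20}$$

Take $|U|=\lfloor N/2\rfloor$, with complement $U'$. Since $Q=\mathbb E[f\rho_U\rho_{U'}^\top]$,

$$\mathbb E[fX_UX_{U'}^\top]-\Sigma_UQ\Sigma_{U'}=\mathbb E\big[f\,(r_UX_{U'}^\top+\Sigma_U\rho_Ur_{U'}^\top)\big].\tag{21}$$

Independent vectors $y,y'$ satisfy $\mathbb E(y^\top Wy')^2\le\|\mathbb Eyy^\top\|\,\|\mathbb Ey'y'^\top\|\,|W|^2$ for every matrix $W$. By (8), (20) and Lemma 2, the Euclidean norm of (21) is therefore $O(\sqrt\delta)$.

Now average over all such $U$. Every ordered pair $i\ne j$ lies in $U\times U'$ with the same probability, which is at least $1/4$. Hence

$$\Big|\sum_{i\ne j}\big(\mathbb E[fX_iX_j^\top]-\Sigma_iQ\Sigma_j\big)\Big|\lesssim\sqrt\delta.\tag{22}$$

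*Diagonal terms.* Let $\Delta=\Sigma_V/N$, so that $\|\Delta\|\le1/N$. Since $\mathbb Ef=0$, integration by parts in $V_i$ gives

$$\mathbb E[fX_iX_i^\top]=\mathbb E[g_iY_iY_i^\top]+\Delta\,\mathbb E[\nabla g_i\,Y_i^\top]+\mathbb E[Y_i\nabla g_i^\top]\,\Delta+\Delta Q\Delta.$$

We have $\mathbb Eg_i(Y_i)=0$ and $\sum_i\operatorname{Var}g_i(Y_i)\le1$. By (9) and Cauchy–Schwarz, the first terms sum to a matrix of Euclidean norm $O(\sqrt{N\delta^2})=O(\sqrt\delta)$. By (8), each middle term has Euclidean norm $O(\sqrt\delta/N)$. Both $\Delta Q\Delta$ and $\Sigma_iQ\Sigma_i$ have Euclidean norm $O(|Q|/N^2)$.

*Combining the bounds.* Together with (22) and $\mathbb E[fXX^\top]=0$, these estimates give

$$c|Q|\le|\Sigma Q\Sigma|\le C\sqrt\delta+C|Q|/N.$$

For large $C_0$, it follows that $|Q|\lesssim\sqrt\delta$. Since $\mathbb E[fX]=0$, (17) now gives $|\ell|\lesssim\delta$. Then (16) and (8) give (18).

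For (19), take $f=S-\Pi S$, so that $\mathbb Ef^2=J-J_2$. By (18),

$$\mathbb Ef^2=\mathbb E[fu]=\sum_i\mathbb E\big[\mathbb E[f\mid s_i]\,u_i\big]\lesssim\delta\|f\|_2\sqrt{J_*},$$

which concludes the proof. □

We next identify the best quadratic statistic. Consider the centered quadratics $h=v\cdot X+X^\top WX-\operatorname{tr}(W\Sigma)$ with $W$ symmetric. Let $\langle\cdot,\cdot\rangle_G$ be their inner product under $\mathcal N(0,\Sigma)$. By (8), $\|h\|_G^2\asymp|v|^2+|W|^2$. Moreover,

$$\mathbb E[Sh]=v\cdot\dot\mu+\operatorname{tr}(W\dot\Sigma)=\langle S_G,h\rangle_G,\qquad\|S_G\|_G^2=J_G.\tag{23}$$

**Lemma 6.** *For every $N$ and $M$, we have $\big|\mathbb Eh^2-\|h\|_G^2\big|\lesssim\sqrt\delta\,\|h\|_G^2$. Hence $J_2\ge cJ_G$, and $J_2=(1+O(\sqrt\delta))J_G$ when $\delta$ is sufficiently small.*

*Proof.* Cumulants add over independent summands, so $\mathbb Eh^2-\|h\|_G^2$ equals

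$$\sum_i\Big(2\,\mathbb E[(v\cdot Y_i)\,Y_i^\top WY_i]+\operatorname{Var}(Y_i^\top WY_i)-2\operatorname{tr}\big((W\operatorname{Cov}Y_i)^2\big)\Big).$$

By (8) and (9), this is $O(N\delta^{3/2}|v||W|+N\delta^2|W|^2)$, and $N\delta\le\kappa$. The claims about $J_2=\sup_h(\mathbb E[Sh])^2/\mathbb Eh^2$ follow from (23). □

**Theorem 2.** *Under the assumptions of Theorem 1, we have*

$$\mathbb E(S-S_G)^2\le C(\delta J_G+\delta^2J_*).\tag{24}$$

*Proof.* Let $h=\Pi S-S_G$. By (23) and the polarized form of Lemma 6,

$$\mathbb Eh^2=\langle S_G,h\rangle_G-\mathbb E[S_Gh]\lesssim\sqrt{\delta J_G}\,\|h\|_G\lesssim\sqrt{\delta J_G}\,\|h\|_2.$$

The last step uses that $\delta\le\kappa/N$ is small. Adding $\mathbb E(S-\Pi S)^2$ and using (19) concludes the proof. □

Condition (10) fails as the noise vanishes. For bounded scores, the record length can then take the place of the SNR.

**Theorem 3.** *Assume (A1)–(A3), $N\ge C$ and $|u_i|\le\bar u$. For every $\Sigma_V\succeq0$, including $\Sigma_V=0$, we have*

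$$\sqrt J\le\sqrt{J_2+C\delta^2J_*}+C\bar uN\sqrt n\,e^{-cN}.\tag{25}$$

*Proof.* Let $\epsilon=4e^{-N/C_0}\le1$ and $\tilde X=X+\sqrt\epsilon\,\xi$, where $\xi$ is an independent standard normal vector. This model satisfies (A3) with the same $\kappa$, has no larger $\delta$, and has SNR at most $2/\epsilon$. Thus Theorem 1 applies to it. Averaging a quadratic in $\tilde X$ over $\xi$ gives a quadratic in $X$ with the same sensitivity and no larger variance. Hence the information of $\tilde X$ satisfies $\tilde J\le J_2+C\delta^2J_*$.

Fix $i$, and let $A$ contain all other pools. By the Chernoff bound, $\Gamma_A\succeq cI$ except with probability $ne^{-cN}$. Formula (11) needs only that $\Gamma_A$ is invertible. It shows that, when $\Gamma_A\succeq cI$, a shift by $v$ changes the law of $X_A$ given $b$ by at most $C|v|$ in total variation. Therefore the laws of $(s_i,X)$ and $(s_i,\tilde X)$ are within total variation

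$$\eta\triangleq ne^{-cN}+C\sqrt{n\epsilon}.$$

Let $p,\tilde p$ be the densities of $X,\tilde X$ relative to a common measure. Let $S_i(x)=\mathbb E[u_i\mid X=x]$ and $\tilde S_i(x)=\mathbb E[u_i\mid\tilde X=x]$, both chosen bounded by $\bar u$. Then

$$\int|p-\tilde p|\le2\eta,\qquad\int|S_ip-\tilde S_i\tilde p|\le2\bar u\eta,$$

so that $\int p|S_i-\tilde S_i|\le4\bar u\eta$. It follows that

$$\int p(S_i-\tilde S_i)^2\le8\bar u^2\eta,\qquad\int\tilde S_i^2(\sqrt p-\sqrt{\tilde p})^2\le2\bar u^2\eta.$$

Thus $S_i\sqrt p$ and $\tilde S_i\sqrt{\tilde p}$ are within $5\bar u\sqrt\eta$ in $L^2$. Summing over $i$ gives $\sqrt J\le\sqrt{\tilde J}+5N\bar u\sqrt\eta$, which proves (25). □

## V. COMPARISONS

We now return to the original units and compare power with two oracles. We say that the contraction is *regular* if, for a constant $\gamma$ and some $\sigma\ge0$,

$$\Sigma_V=\sigma^2I,\quad\|H_i\|\le1,\quad J_*\le\gamma Nn,\quad|u_i|\le\gamma n,\quad|\operatorname{tr}\dot\Sigma|\ge Nn/\gamma.\tag{26}$$

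In words, the noise is white, the trains carry bounded information per pool and sample, and the power per pool responds to the contraction level. In this section, constants may also depend on $\gamma$. Put

$$\Lambda\triangleq\log\big(2\min\{M,n\}\big).$$

### A. Oracle with Waveforms

This oracle knows every waveform, the firing laws and the noise covariance, and has unlimited computation. It can run any decomposition algorithm, and it attains the information $J$.

**Theorem 4.** *Assume (A1)–(A3) and (26). If $N\ge C\Lambda$, then*

$$J\le(1+C/N)J_2.\tag{27}$$

*If $M\ge2$, then $J\le C\Lambda J_2$ for every $N$.*

*Proof.* Let $\beta=N/(\sigma^2+N)$. By (8), $\|\Sigma\|\lesssim\sigma^2+N$. Hence Lemma 6 gives

$$J_2\gtrsim J_G\ge\frac{(\operatorname{tr}\dot\Sigma)^2}{2n\|\Sigma\|^2}\gtrsim n\beta^2.$$

Also, $\delta\le\min\{\kappa/N,\sigma^{-2}\}\lesssim\beta/N$. Thus $\delta^2J_*\lesssim J_2/N$. If (10) holds, Theorem 1 gives (27).

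Next, note that $M\le1+N/\sigma^2$. Therefore $M\ge2$ implies $\beta\ge1/2$ and $J_2\gtrsim n$.

Suppose that (10) fails and $N\ge C\Lambda$ with $C\ge2C_0$. Then $\Lambda=\log(2n)$ and $M\ge2$. For large $C$, the last term of (25) is at most $\sqrt{J_2}/N$, so Theorem 3 gives (27).

Finally, if $M\ge2$ and $N<C\Lambda$, then $J\le J_*\lesssim Nn\lesssim\Lambda J_2$. □

### B. Oracle with Separate Trains

This oracle observes every $s_i$ and attains $J_*$. Below the threshold, a processor that sees only $X$ can come within a constant factor of it.

**Theorem 5.** *For every $n$, every $M\in[2,\infty]$ and every $N\le c\Lambda$, there is a model satisfying (A1)–(A3) and (26), with fixed constants, in which $J\ge cNJ_2$.*

*Proof.* Each pool is one unit with the biphasic waveform $(\frac12,-\frac12)$. It fires independently at each time $0,\dots,n$ with probability $\theta$, and the operating point is $\theta=1/2$. Fix any amplitude law satisfying (A2). With $Z_t=\sum_is_{it}$ and standard normal $\xi_t$, the samples are

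$$x_t=\tfrac12(Z_t-Z_{t-1})+\sigma\xi_t,\qquad1\le t\le n.$$

We choose $\sigma$ to give the prescribed $M$. Here $L=\kappa=1$, $u_i=\sum_t(4b_{it}-2)$ and $\operatorname{tr}\dot\Sigma=Nn\operatorname{Var}(a)/2$. Thus all the assumptions hold.

Since $J\ge J_2$, we may assume that $N$ exceeds a large constant. We have $\dot\mu=0$ and $0\preceq\dot\Sigma\preceq C\Sigma$. By (5) and Lemma 6, $J_2\lesssim n$.

Let $T=4^N$. For small $c$, the condition $N\le c\Lambda$ implies $n\ge T$ and $\sigma\le T^{-2}$. On the window $0\le t<T$, define

$$y_t=2(x_1+\dots+x_t),\qquad f=\sum_{t<T}\Big(y_t-\min_{r<T}y_r\Big).$$

Since $y_t$ equals $Z_t-Z_0$ plus a Gaussian random walk,

$$f=\sum_{t<T}Z_t-T\min_{r<T}Z_r+e,$$

where $\|e\|_2\le8\sigma T^{3/2}\le8$ by Doob's inequality.

The minimum is at most $N$, and it is zero if all units are silent at some time in the window. This fails with probability $(1-2^{-N})^T\le e^{-2^N}$. Therefore $\|f-\sum_{t<T}Z_t\|_2\lesssim1$.

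The part of $u$ in this window has norm $2\sqrt{NT}$, and its covariance with $\sum_{t<T}Z_t$ is $NT\,\mathbb Ea$. Hence $\mathbb E[fu]\gtrsim NT$ and $\operatorname{Var}f\lesssim NT$. Adding the independent statistics of $\lfloor(n+1)/T\rfloor$ disjoint windows gives $J\gtrsim Nn$, which concludes the proof. □

In this example, a single silent instant reveals the baseline that the biphasic waveform removes. Theorems 4 and 5 show that, for regular contractions with $M\ge2$, both the threshold in $N$ and the largest possible gain over quadratic statistics have order $\Lambda$.

The order $\delta^2$ in Theorem 1 is also optimal. Take $n=1$, $H_i=1$, $\Sigma_V=N$ and i.i.d. scalar $s_i$, so that $M=2$ and $\delta=1/(2N)$. Let $u_i$ be the monic cubic orthogonal polynomial of $s_i$. Then $J_2=0$ and $J_*\asymp N$. The statistic $(X-\mu)^3$ has sensitivity of order $N$ and variance $O(N^3)$. Hence $J\gtrsim1/N\asymp\delta^2J_*$.

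### C. Online Tracking

Let $\theta$ be a vector, such as the levels on the time segments of [1] with the segment boundaries given. Applying Theorem 1 in every direction gives the matrix inequality

$$\mathbf J_2\preceq\mathbf J\preceq\mathbf J_2+C\delta^2\mathbf J_*.$$

Suppose $\mathbf J_2$ is invertible. By the Cramér–Rao inequality, every locally unbiased estimator has covariance at least $(\mathbf J_2+C\delta^2\mathbf J_*)^{-1}$. The quadratic estimator $\theta+\mathbf J_2^{-1}\Pi S$, built at the operating point, is locally unbiased with covariance $\mathbf J_2^{-1}$.

Deleting the future samples preserves (A1)–(A3) and does not increase $M$ or $\delta$. Hence these bounds hold at every time of a sequential recording.

## VI. CONCLUSION

We have shown that a quadratic statistic captures almost all the Fisher information about a regular contraction once the number of comparable, independent pools exceeds a logarithmic threshold. The threshold and the bound on the missed information are optimal in order. Above the SNR threshold (10), the gradient of the Gaussian log-loss, with the correct mean and covariance, is close to the gradient of the true log-loss.

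These guarantees are local and stochastic, so they complement the individual sequence bounds of [1]. They assume Gaussian noise and variable pulse amplitudes, and they exclude synchronization between pools. They also leave room for decomposition with electrode arrays that isolate individual units, since $\delta$ is then not small. Our constants are not optimized and do not give a numerical threshold for a particular muscle.
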